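# The Cost of Anticipated Learning in Distributionally Robust Control of Markovian Switching Systems: Sharp Long-Horizon Margins and an Optimal Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning-based distributionally robust control of Markovian switching systems with $d$ modes, where the learner is updated along every predicted scenario. The worst-case distribution then generates the data for later ambiguity sets and can steer them. We determine the effect on the optimal cost per stage as the horizon tends to infinity. We assume bounded stage costs, constraints that do not depend on the learner, a positive transition kernel, and a nominal average cost that does not depend on the initial state.

For nonincreasing confidence levels $\beta_t=O(t^{-\nu})$, $\nu>1$, a standard learner gives a consistent cost if $\sum_t t^{-3/2}\sqrt{\ln(1/\beta_t)}<\infty$. Otherwise, every statistically valid learner asymptotically gives at least the cost of the worst positive kernel. For polynomial levels and a differentiable average cost, we find the exact margins over the true cost, among valid learners whose sets contain the empirical distribution. The best learner based on transition counts pays twice the margin of the worst kernel in its present ambiguity sets. A learner that also stores some earlier counts attains the optimal margin, which is smaller by a factor between $2$ and $2\sqrt d$.

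## I. Introduction

A controller that learns during operation will know more at the end of its prediction horizon than at the start. It is attractive to build this fact into the prediction. Several frameworks do so by appending a statistic of the data to the state and nesting worst-case expectations over the ambiguity sets that it generates. Examples are learning under ambiguity [4], adaptive robust control [3], and the distributionally robust (DR) model predictive control scheme of Schuurmans and Patrinos [1], [2] for Markovian switching systems.

In this paper, we ask what this anticipation does to the optimal cost in [1]. The predicted ambiguity sets shrink, so one might expect less conservatism. However, the predicted samples are drawn from the worst-case distribution. A bias of size $r_t$ in the sample at time $t$ moves the estimate by about $r_t/t$. If $r_t\propto t^{-1/2}$, the center of the set therefore moves twice as fast as its radius decreases.

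Existing results do not quantify this effect. Convergence of the DR cost to the nominal cost is proved in [2] for a fixed horizon, under assumptions that include $\ln(1/\beta_t)=o(t)$. The relation between nested and static worst-case expectations is well understood for prescribed sets [5], [6]. Recent work treats average costs against a fixed worst-case kernel [10] and the reconstruction of ambiguity sets over time [11]. For static data-driven problems, the least conservative formulations are known [7]–[9], and they use the data only through a sufficient statistic. We show that this principle fails for the nested cost.

Under the assumptions of Section II, we obtain three results. (i) We give a sharp summability condition on the confidence levels for consistency at long horizons. It is stricter than the one in [2], and its failure affects every valid learner. (ii) For a differentiable average cost, we compute the smallest first-order margin of valid count-based learners whose sets contain the empirical distribution. (iii) When $\ln(1/\beta_t)$ is also slowly varying, we drop the restriction to counts, compute the smallest margin, and construct a learner that attains it.

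The analysis uses the drift and martingale decomposition familiar from urn processes [12], and changes of measure in the tradition of Bahadur [19].

### A. Notation

Let $W=\{1,\dots,d\}$ with $d\ge2$, and let $\Delta_d$ be the probability simplex. A *kernel* is a stochastic matrix $Q$ with rows $Q_w$. The set of kernels with positive entries is $\mathcal K_+$, and $\mathbb P_Q$ is the law of the chain with kernel $Q$ and a fixed initial mode $w_0$. We write $\mathrm{KL}$ for relative entropy, $|\cdot|_1$ and $|\cdot|_2$ for the usual norms, and $\mathbb E[Y;G]=\mathbb E[Y1_G]$.

For a history $h_t=(w_0,\dots,w_t)$, let $m_t(w,v)$ be the number of transitions from $w$ to $v$, and let $m_t(w)=\sum_v m_t(w,v)$. The empirical kernel has rows $\hat P_{t,w}=m_t(w,\cdot)/m_t(w)$, taken uniform if $m_t(w)=0$. The matrix $m_t$ determines $t$ and $w_t$.

## II. Problem statement

Consider the system
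$$x_{t+1}=f(x_t,u_t,w_{t+1}),\qquad u_t\in U(x_t,w_t),$$
where the observed modes form a Markov chain with unknown kernel $P\in\mathcal K_+$. The state lies in a set $X$. Each $U(x,w)$ is nonempty, and its elements keep the state in $X$ for every successor mode. These constraints do not depend on the learner, so ambiguity enters through the cost only.

The stage cost $\ell(x,u,w)$ takes values in $[0,1]$. Let $V_N^Q(x,w)$ be the optimal expected cost of $N$ stages when the kernel is known to be $Q$.

**Assumption II.1 (Average cost).** There is a function $J$ on $\mathcal K_+$ such that $V_N^Q(x,w)/N\to J(Q)$, uniformly in $(x,w)$ and locally uniformly in $Q$.

Since $V_N^Q$ is continuous in $Q$, so is $J$. The assumption holds under the usual condition that $\sup V_N^Q-\inf V_N^Q$ is bounded in $N$, locally uniformly in $Q$. In that case $J$ is locally Lipschitz, hence differentiable almost everywhere.

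**Assumption II.2 (Confidence levels).** The levels $\beta_t\in(0,1)$ are nonincreasing, and $\beta_t=O(t^{-\nu})$ for some $\nu>1$.

This covers the polynomial and exponential schedules proposed in [1]. Both assumptions are in force throughout. We set
$$\lambda_t=\ln(1/\beta_t),\qquad r_t=\sqrt{2\lambda_t/t},\qquad R_n=\sum_{t\ge n}\frac{r_t}{t}.$$
Then $\lambda_t\ge\ln t$ for large $t$. Since $\lambda_t$ is nondecreasing,
$$R_n\ge\sqrt{2\lambda_n}\sum_{t\ge n}t^{-3/2}\ge 2r_n. \tag{1}$$
If $\lambda_t$ is regularly varying with index $a\in[0,1)$, Karamata's theorem [18] gives $R_n\sim 2r_n/(1-a)$. Polynomial levels make $\lambda_t$ slowly varying ($a=0$), so that $R_n\sim2r_n$.

**Definition II.3 (Learner).** A *learner* assigns to each history $h_t$ a nonempty closed convex set $\mathcal A_t=\mathcal A(h_t)\subseteq\Delta_d$. It is

- *valid* if $\mathbb P_Q[Q_{w_t}\notin\mathcal A_t]\le\beta_t$ for all kernels $Q$ and all $t$;
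- *anchored* if $\hat P_{t,w_t}\in\mathcal A_t$ for every history;
- *count-based* if $\mathcal A_t$ is a function of $m_t$.

Validity is the coverage requirement of [1]. The concrete ambiguity sets in [1], [2] are anchored and count-based.

**Definition II.4 (DR cost).** As in [1], the optimal cost of horizon $N$ is given by the recursion
$$\hat V_{N+1}(x,h_t)=\inf_{u\in U(x,w_t)}\Big\{\ell(x,u,w_t)+\max_{p\in\mathcal A(h_t)}\sum_vp_v\hat V_N\big(f(x,u,v),(h_t,v)\big)\Big\}.$$
We take $\hat V_0=0$, since a bounded terminal cost would not affect our results.

An *adversary* at $h_n$ is a law $\mathbb Q$ for the future modes under which, for all $t\ge n$, the conditional distribution $q_t$ of $w_{t+1}$ given $h_t$ belongs to $\mathcal A_t$. Backward induction gives
$$\hat V_N(x,h_n)=\inf_\pi\max_{\mathbb Q}\ \mathbb E_{\mathbb Q}\sum_{t=n}^{n+N-1}\ell(x_t,u_t,w_t), \tag{2}$$
where $\pi$ ranges over admissible causal policies.

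Our object of study is the long-horizon cost per stage after $n$ observations,
$$\hat J_n=\lim_{N\to\infty}\hat V_N(x,h_n)/N .$$
We do not assume that this limit exists. Every statement about $\hat J_n$ holds for both the lower and the upper limit, uniformly in $x$. The history $h_n$ has law $\mathbb P_P$, and $o_P(1)$ denotes a term that vanishes in probability as $n\to\infty$. We call $\hat J_n-J(P)$ the *margin*.

## III. Data-driven ambiguity sets

### A. Two learners

Let $\Lambda_{s,t}(Q)\ge0$ be the maximal log-likelihood of the transitions between times $s$ and $t$, minus their log-likelihood under $Q$. In particular,
$$\Lambda_{0,t}(Q)=\sum_wm_t(w)\,\mathrm{KL}(\hat P_{t,w}\|Q_w).$$
Define the *checkpoints* $\mathcal T=\{\lceil e^{\sqrt k}\rceil:k=0,1,\dots\}$. For $t\ge1$, let
$$b_t=(1+\lambda_t)^{d+1}(1+\ln t),\qquad \xi_t=(1+1/\lambda_t)^3\big(\lambda_t+(2d+2)\ln b_t\big).$$
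Note that $\xi_t\sim\lambda_t$.

**Definition III.1.** The *KL learner* uses
$$\mathcal A_t^{\rm KL}=\{p\in\Delta_d:\ m_t(w_t)\,\mathrm{KL}(\hat P_{t,w_t}\|p)\le\xi_t\},$$
which is $\Delta_d$ if $m_t(w_t)=0$. The *checkpoint learner* uses $\mathcal A_t^{\rm KL}$ if
$$\Lambda_{0,s}(\hat P_t)\le\xi_t\quad\text{for all } s\in\mathcal T,\ s\le t, \tag{3}$$
and uses $\{\hat P_{t,w_t}\}$ otherwise.

Test (3) asks whether the present estimate is still plausible given the earlier counts. It is related to the running intersection of confidence sets [15]. When it fails, the adversary can add no further bias.

**Proposition III.2.** *Both learners are valid and anchored. Under any kernel, (3) fails at time $t$ with probability at most $\beta_t$.*

*Proof.* Anchoring is immediate. Let $\hat p_m$ be the empirical distribution of $m$ independent draws from $p$. Agrawal [13] proved that
$$\mathbb Ee^{\theta m\mathrm{KL}(\hat p_m\|p)}\le(1-\theta)^{1-d},\qquad 0\le\theta<1.$$
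We make this uniform in $m$ as in [14]. Take $\theta=\lambda_t/(1+\lambda_t)$. For an integer $j\ge1$, the sequence $(e^{\theta j\mathrm{KL}(\hat p_m\|p)})_{m\ge j}$ is a reverse submartingale. Hence the probability that $m\,\mathrm{KL}(\hat p_m\|p)>y$ for some $m\in[j,j/\theta]$ is at most $(1+\lambda_t)^{d-1}e^{-\theta^2y}$.

At most $(1+\lambda_t)(1+\ln t)$ such intervals cover $\{1,\dots,t\}$. Thus $Z=\max_{m\le t}m\,\mathrm{KL}(\hat p_m\|p)$ satisfies $\mathbb P[\theta^2Z>y]\le b_te^{-y}/(1+\lambda_t)$. Integration gives $\mathbb Ee^{\theta^3Z}\le b_t$.

Fix $s\le t$. The chain can be generated from $2d$ independent i.i.d. sequences, which supply the successors of each mode before and after time $s$. So $\Lambda_{0,s}(Q)+\Lambda_{s,t}(Q)$ is bounded by a sum of $2d$ independent variables of the form $Z$. It exceeds $\xi_t$ with probability at most $b_t^{2d}e^{-\theta^3\xi_t}=\beta_t/b_t^2$.

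There are at most $1+\ln^2t\le b_t^2$ checkpoints up to $t$. With probability at least $1-\beta_t$, all of them therefore satisfy
$$\xi_t\ge\Lambda_{0,s}(Q)+\Lambda_{s,t}(Q)=\Lambda_{0,s}(\hat P_t)+\Lambda_{s,t}(\hat P_t)+\Lambda_{0,t}(Q).$$
This implies both (3) and $Q_{w_t}\in\mathcal A_t^{\rm KL}$. ∎

By the Borel–Cantelli lemma, the two learners almost surely return the same sets on real data from some time on. They continue to differ on predicted scenarios.

### B. Ambiguity and sensitivity

Let $\mu$ be the stationary distribution of $P$. For zero-sum vectors $y$ and matrices $Y$ with zero row sums, put
$$\|y\|_w^2=\mu_w\sum_v y_v^2/P_{wv},\qquad\|Y\|^2=\sum_w\|Y_w\|_w^2 .$$

The visit frequencies $\hat\mu=m_t(\cdot)/t$ satisfy $|\hat\mu\hat P_t-\hat\mu|_1\le2/t$, and $I-P$ is invertible on zero-sum row vectors. Hence, for every history,
$$|m_t(w)/t-\mu_w|\le C\big(\|\hat P_t-P\|+1/t\big). \tag{4}$$
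In particular, there are $\delta,\gamma>0$ such that, for large $t$,
$$\|\hat P_t-P\|\le\delta\ \Longrightarrow\ m_t(w,v)\ge\gamma t\ \text{ for all }w,v. \tag{5}$$
By (4) and Taylor's formula, as $t\to\infty$, $\hat P_t\to P$ and $p\to P_w$,
$$m_t(w)\,\mathrm{KL}(\hat P_{t,w}\|p)=(1+o(1))\tfrac t2\|\hat P_{t,w}-p\|_w^2 . \tag{6}$$
So the KL learner asymptotically uses a $\|\cdot\|_w$-ball of radius $r_t$, provided $r_t\to0$.

If $J$ is differentiable at $P$, we write its differential as $g(Y)=\sum_wg_w(Y_w)$ and set
$$\sigma_w=\max\{g_w(y):\|y\|_w\le1\},\qquad\sigma=(\sigma_w)_{w\in W}.$$

Two margins serve as benchmarks. First, let $J_n^\circ$ be the largest $J(Q)$ over kernels whose rows all lie in their KL balls at time $n$. Since $\hat P_n-P$ is of order $n^{-1/2}=o(r_n)$ in probability, (6) gives, when $r_n\to0$,
$$J_n^\circ=J(P)+(|\sigma|_1+o_P(1))\,r_n. \tag{7}$$
Second, $\sqrt n\,(J(\hat P_n)-J(P))$ is asymptotically normal with variance $|\sigma|_2^2$ [17]. The one-sided Gaussian confidence margin at level $\beta_n$ is thus $|\sigma|_2r_n$ to first order.

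## IV. Theoretical analysis

### A. Dynamics of the predicted estimate

Under an adversary, $\hat P_t=\hat P_n+D_t+M_t$ for $t\ge n$, where $D_n=M_n=0$. At time $t$ only row $w_t$ changes. The drift $D$ and the martingale $M$ receive the respective increments
$$\frac{q_t-\hat P_{t,w_t}}{m_t(w_t)+1}\qquad\text{and}\qquad\frac{e_{w_{t+1}}-q_t}{m_t(w_t)+1},$$
where $e_v$ is a unit vector. Put $M^*=\sup_t\|M_t\|$.

We call an adversary *tame* if, for a fixed constant $K$,
$$|q_t-\hat P_{t,w_t}|_1\le K\sqrt{\lambda_t/m_t(w_t)}$$
on every continuation of $h_n$. By Pinsker's inequality, all adversaries of our two learners are tame with $K=2$ for large $n$.

Let $s_n$ be the last checkpoint up to $n$, so that $s_n\sim n$. Let $H_n$ be the set of histories for which $\hat P_n$ and $\hat P_{s_n}$ lie within $\lambda_n^{-1/4}r_n$ of $P$. Then $\mathbb P_P[H_n]\to1$.

From now on, $C$ and $c$ denote positive constants independent of $n$ and $t$. Terms $o(\cdot)$ refer to $n\to\infty$. They are uniform in $t\ge n$, in $h_n\in H_n$ and in the tame adversary.

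**Lemma IV.1 (Motion of the estimate).** *Suppose that $R_1<\infty$, $n$ is large and $h_n\in H_n$.*

*(i) For every tame adversary, $\mathbb E_{\mathbb Q}M^*\le Cn^{-1/2}$. There is an event $G$ with $\mathbb Q[G]\ge1-C/n$ on which, for all $t\ge n$ and $w\in W$,*
$$\|\hat P_t-P\|\le CR_n,\qquad\|D_{t+1}-D_t\|\le Cr_t/t, \tag{8}$$
$$\sum_{s\ge t:\,w_s=w}\frac{r_s}{m_s(w)+1}=(1+o(1))R_t. \tag{9}$$

*(ii) For every tame adversary,*
$$\hat J_n\ge\liminf_{t\to\infty}\mathbb E_{\mathbb Q}[J(\hat P_t);G].$$
*If all adversaries are tame, then also*
$$\hat J_n\le\sup_{\mathbb Q}\sup_{t\ge n}\mathbb E_{\mathbb Q}[J(\hat P_t);G]+C/n.$$

*Proof.* See Appendix A. ∎

The long-horizon cost is thus set by how far the adversary can move the estimate. If $J$ is differentiable at $P$, part (i) gives
$$\begin{aligned}\mathbb E_{\mathbb Q}[J(\hat P_t);G]-J(P)&=\mathbb E_{\mathbb Q}[g(\hat P_t-P);G]+o(R_n)\\&=\mathbb E_{\mathbb Q}[g(D_t);G]+o(R_n).\end{aligned} \tag{10}$$

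### B. Confidence levels and consistency

The stability result of [1] needs $\beta_t$ to decrease quickly enough. The next theorem gives the limit in the other direction.

**Theorem IV.2 (Consistency threshold).**

*(i) If $\sum_tt^{-3/2}\sqrt{\ln(1/\beta_t)}<\infty$, both learners of Definition III.1 satisfy $\hat J_n=J(P)+o_P(1)$.*

*(ii) If this series diverges, every valid learner satisfies*
$$\hat J_n\ge\sup_{Q\in\mathcal K_+}J(Q)-o_P(1).$$

*Proof.* The series equals $R_1/\sqrt2$. Part (i) follows from Lemma IV.1 and continuity of $J$. Part (ii) is proved in Appendix B. ∎

The exponential schedule of [1] falls under (ii). So does $\beta_t=\exp(-t/\ln^2t)$, for large $t$, although it meets the conditions on confidence levels in [2]. If the stage cost depends only on the mode, the supremum in (ii) is $\max_w\ell(w)$, the fully robust cost.

### C. Count-based learners

**Theorem IV.3 (Margin of count-based learners).** *Suppose that $R_1<\infty$ and that $J$ is differentiable at $P$.*

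*(i) The KL learner satisfies $\hat J_n=J(P)+(|\sigma|_1+o_P(1))R_n$.*

*(ii) Every valid, anchored, count-based learner satisfies $\hat J_n\ge J(P)+(|\sigma|_1-o_P(1))R_n$.*

*Proof.* For (i), let $w=w_t$. On $G$, Pinsker's inequality and (6) show that $\mathcal A_t^{\rm KL}-\hat P_{t,w}$ lies between two $\|\cdot\|_w$-balls of radii $(1\pm o(1))r_t$. The largest possible increment of $g(D)$ at time $t$ is therefore
$$(1+o(1))\frac{\sigma_wr_t}{m_t(w)+1}.$$
By (9), every adversary has $g(D_t)\le(|\sigma|_1+o(1))R_n$ on $G$. The *greedy* adversary, which maximizes each increment, attains this value as $t\to\infty$. Now apply Lemma IV.1(ii) and (10).

Part (ii) is proved in Appendix C. ∎

By (1), this margin is at least twice the margin in (7), for every schedule covered by the theorem. For $\sigma\ne0$, the ratio tends to $2$ for polynomial levels and to $2/(1-a)$ for $\beta_t=e^{-t^a}$, $0<a<1$.

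**Remark IV.4 ($\ell_1$-ambiguity).** The proof of (i) also applies to $\ell_1$-balls, as used in [1], with radii asymptotic to $\sqrt{2\lambda_t/m_t(w)}$. One replaces $\sigma_w$ by $\mu_w^{-1/2}\max\{g_w(y):|y|_1\le1\}$. The same replacement occurs in (7), so the ratio is unchanged.

For costs that depend only on the mode, we can also describe how the factor builds up with the horizon.

**Proposition IV.5 (Finite horizons).** *Let $\ell=\ell(w)$, let $\lambda_t$ be slowly varying, and let $N/n\to\rho\in(0,\infty]$. The KL learner satisfies*
$$\frac{\hat V_N(x,h_n)}N=J(P)+\Big[\Big(2-\frac2{1+\sqrt{1+\rho}}\Big)|\sigma|_1+o_P(1)\Big]r_n .$$

*Proof.* See Appendix D. ∎

For such costs, $J_n^\circ$ is also the long-horizon DR cost with all sets frozen at time $n$. Indeed, the adversary then faces an ergodic Markov decision problem, which has a stationary optimal policy. So if $\ell$ is not constant, updating the learner in the prediction is strictly more conservative than freezing it. For general plants the frozen nested cost can exceed $J_n^\circ$, and we make no such comparison.

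### D. Optimal learners

**Theorem IV.6 (Optimal margin).** *Suppose that $\lambda_t$ is slowly varying and that $J$ is differentiable at $P$.*

*(i) Every valid anchored learner satisfies $\hat J_n\ge J(P)+(|\sigma|_2-o_P(1))r_n$.*

*(ii) The checkpoint learner satisfies $\hat J_n=J(P)+(|\sigma|_2+o_P(1))r_n$.*

*Proof.* See Appendix E. ∎

The checkpoint learner attains the Gaussian benchmark of Section III-B. It removes both the doubling and the loss caused by perturbing each row separately, while keeping the recursion of Definition II.4.

For $\sigma\neq0$, the best count-based margin exceeds the optimal one by the factor
$$2|\sigma|_1/|\sigma|_2\in[2,\,2\sqrt d].$$
Equivalently, a count-based learner needs asymptotically $4$ to $4d$ times as much data to reach the same margin, although the counts are a sufficient statistic for $P$. The upper end is attained for the uniform kernel and $\ell=1_{w=1}$, where all $\sigma_w$ are equal.

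**Remark IV.7 (Dimension of the learner state).** The checkpoint learner stores $O(\ln^2t)$ count matrices. For a state of constant dimension, as in [1], fix a small $\varepsilon>0$ and keep only checkpoints of the form $\lceil(1+\varepsilon)^k\rceil$ in $[\varepsilon t,t]$. Their number is bounded by some $k_\varepsilon$, and adding $(1+1/\lambda_t)^3\ln k_\varepsilon$ to $\xi_t$ preserves validity. Appendix E, with $A=1/(2\varepsilon)$, then bounds the margin by $\big((1+C\sqrt\varepsilon)|\sigma|_2+o_P(1)\big)r_n$.

## V. Conclusions

When a learner is propagated through a nested DR cost, the adversary also supplies its future data. For long-horizon average costs, this restricts how fast the confidence levels may decrease. Under the conditions of Theorem IV.6, it also makes transition counts a suboptimal learner state, and a comparison with earlier counts restores the optimal margin.

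These results concern the optimal value of the DR problem, not the realized closed-loop cost. They are uninformative for regulation problems with $J\equiv0$. Learner-dependent chance constraints, and the optimal constant when $\lambda_t$ is not slowly varying, are not treated here.

## Appendix

### A. Proof of Lemma IV.1

*(i)* An entry in row $w$ of $M$ changes only at visits to $w$. Each increment lies in a predictable interval of length $1/(m_t(w)+1)$. By (5), the squares of these lengths sum to at most $1/m_n(w)\le1/(\gamma n)$. The maximal Azuma–Hoeffding inequality gives
$$\mathbb Q[M^*>y]\le Ce^{-cny^2},$$
and hence the bound on $\mathbb E_{\mathbb Q}M^*$. Since $nr_n^2\ge2\ln n$, the event $G=\{M^*\le K_1r_n\}$ has probability at least $1-C/n$ for a large constant $K_1$.

We prove (8) on $G$ by induction on $t$. If $\|\hat P_s-P\|\le\delta$ for $n\le s<t$, then tameness and (5) bound each drift increment by $Cr_s/s$. Using (1),
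$$\|\hat P_t-P\|\le r_n+CR_n+K_1r_n\le C'R_n,$$
which is less than $\delta$ for large $n$. This closes the induction.

By (4) and (8), $m_s(w)=(1+o(1))\mu_ws$ on $G$. For every $j\ge n$, enumerating the visits to $w$ gives
$$\sum_{s\ge j:\,w_s=w}\frac{s^{-1/2}}{m_s(w)+1}=(1+o(1))\sum_{k\ge m_j(w)}\frac{\sqrt{\mu_w}}{\sqrt k\,(k+1)}=(1+o(1))\sum_{s\ge j}s^{-3/2}.$$
On $s\ge t$, the nondecreasing sequence $\sqrt{2\lambda_s}$ is a nonnegative combination of the indicators $1_{s\ge j}$, $j\ge t$. Taking the same combination of these identities proves (9).

*(ii)* Fix $n$ and a block length $L$. Let $G_t\supseteq G$ be the event that the first inequality of (8) holds at time $t$. On $G_t$, every continuation satisfies, for $t\le s<t+L$,
$$|q_s-\hat P_{t,w_s}|_1\le K\sqrt{\lambda_{t+L}/(\gamma t)}+2L/(\gamma t).$$
The right side vanishes as $t\to\infty$, by (1). So the conditional law of the next $L$ modes approaches the Markov law with kernel $\hat P_t$ in total variation, uniformly over $G_t$ and over tame adversaries.

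Divide the horizon into blocks of length $L$, and consider the block starting at $t$. On $G_t$, any policy has conditional expected block cost at least $V_L^{\hat P_t}(x_t,w_t)-\epsilon_t$, where $\epsilon_t\to0$ is deterministic. The policy that solves each nominal block problem to within $1$ has cost at most $V_L^{\hat P_t}(x_t,w_t)+1+\epsilon_t$, against every tame adversary. Off $G_t$, the block cost lies in $[0,L]$.

Insert these bounds in (2). Let $N\to\infty$, and then let $L\to\infty$ using Assumption II.1. This gives both claims with $G_t$ in place of $G$. They hold with $G$ because $0\le J\le1$, $G\subseteq G_t$ and $\mathbb Q[G]\ge1-C/n$. ∎

### B. Proof of Theorem IV.2(ii)

Fix $Q^*\in\mathcal K_+$. We move the kernel from $P$ to $Q^*$ so slowly that a valid learner is unlikely ever to exclude it.

For $j\ge0$, put $t_j=2^jn$. Let $\delta_0=\lambda_n$ and $\delta_j=\lambda_{t_j}-\lambda_{t_{j-1}}$ for $j\ge1$. For $\varepsilon>0$, define
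$$a_j=\varepsilon\sqrt{\delta_j/t_j},\qquad\theta_t=\min\Big\{1,\sum_{j:\,t_j\le t}a_j\Big\},\qquad Q^{(t)}=P+\theta_t(Q^*-P).$$
Since $\sqrt{\lambda_{t_k}}\le\sum_{j\le k}\sqrt{\delta_j}$,
$$\infty=R_n\le C\sum_k\sqrt{\lambda_{t_k}/t_k}\le C'\sum_j\sqrt{\delta_j/t_j}.$$
Hence $Q^{(t)}=Q^*$ from some deterministic time on. Moreover, for $t_k\le t<t_{k+1}$,
$$\begin{aligned}\sum_{s<t}(\theta_t-\theta_s)^2&\le\sum_{i,j\le k}a_ia_j\min(t_i,t_j)\\&=\varepsilon^2\sum_{i,j\le k}2^{-|i-j|/2}\sqrt{\delta_i\delta_j}\le6\varepsilon^2\lambda_t.\end{aligned} \tag{11}$$
The last step uses $2\sqrt{\delta_i\delta_j}\le\delta_i+\delta_j$ and $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$.

Let $\mathbb S$ be the law of the chain that uses $Q^{(s)}$ at time $s$. Under $\mathbb S$, the history $h_n$ has its true law. Let $L_t$ be the likelihood ratio of $h_t$ under $\mathbb S$ relative to the homogeneous law $\mathbb P_{Q^{(t)}}$.

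All these kernels have entries bounded away from zero. For $\alpha>1$, Taylor's formula therefore gives
$$\sum_vQ^{(t)}_{wv}\big(Q^{(s)}_{wv}/Q^{(t)}_{wv}\big)^\alpha\le1+C_\alpha(\theta_t-\theta_s)^2 .$$
Iterating and using (11) gives $\mathbb E_{Q^{(t)}}L_t^\alpha\le e^{6C_\alpha\varepsilon^2\lambda_t}$. Let $F_t=\{Q^{(t)}_{w_t}\notin\mathcal A_t\}$. By Hölder's inequality and validity,
$$\mathbb S[F_t]\le\beta_t^{\,1-(1+6C_\alpha\varepsilon^2)/\alpha}.$$
Choose $\alpha$ large and then $\varepsilon$ small, so that the exponent exceeds $1/\nu$. The bounds are then summable, and $F=\bigcup_{t\ge n}F_t$ satisfies $\mathbb S[F]\to0$.

Consider the adversary that uses $Q^{(t)}_{w_t}$ whenever it is allowed. Its law is within $\mathbb S[F\mid h_n]$ of $\mathbb S[\,\cdot\mid h_n]$ in total variation. Under the latter law, the optimal cost per stage tends to $J(Q^*)$. Since $0\le\ell\le1$, (2) yields
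$$\hat J_n\ge J(Q^*)-\mathbb S[F\mid h_n]=J(Q^*)-o_P(1).$$
As $Q^*$ is arbitrary, the claim follows. ∎

### C. Proof of Theorem IV.3(ii)

We use Whittle's formula [16], [17] in the following form. Let $m$ be the count matrix of some path, with all entries positive. The number of paths with the same initial mode and the same counts is
$$\zeta\prod_w\frac{m(w)!}{\prod_vm(w,v)!}.$$
Here $\zeta\le1$ is the total weight, under the empirical kernel, of the spanning trees directed toward the final mode. If the path has length $t$ and all counts are at least $\gamma' t$, then $\zeta\ge(\gamma')^{d-1}$. With $k_0=d(d-1)/2$, Stirling's formula gives
$$c\,t^{-k_0}e^{-\Lambda_{0,t}(Q)}\le\mathbb P_Q[m_t=m]\le C\,t^{-k_0}, \tag{12}$$
where the constants depend only on $d$ and $\gamma'$.

*The adversary.* Fix $\varepsilon\in(0,1/3)$. Choose $y_w$ with $\|y_w\|_w=1$ and $g_w(y_w)=\sigma_w$. Call a history ending in $w$ *open* if $\mathcal A_t$ contains a point $p$ with
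$$\|p-\hat P_{t,w}-(1-2\varepsilon)r_ty_w\|_w\le\varepsilon r_t,$$
and *closed* otherwise. Since the learner is count-based, this is a property of $m_t$.

Let the adversary choose such a $p$ at open histories, and $\hat P_{t,w}$ at closed ones. This is allowed by anchoring, and it is tame with $K$ independent of $\varepsilon$. The increment of $g(D)$ is at least $(1-3\varepsilon)\sigma_wr_t/(m_t(w)+1)$ at open histories, and zero at closed ones. By (9),
$$\lim_{t\to\infty}\mathbb E_{\mathbb Q}[g(D_t);G]\ge\big((1-3\varepsilon)|\sigma|_1-o(1)\big)R_n-C\sum_{t\ge n}\frac{r_t}t\,\mathbb Q[G,\ m_t\text{ closed}]. \tag{13}$$
It remains to show that the last sum is $o(R_n)$.

*Closed count matrices are sparse.* Let $\|Q-P\|\le CR_n$ and $t\ge n$. Consider the closed count matrices at time $t$ that end in $w$ and satisfy $\|\hat P_t-Q\|\le\varepsilon r_t$. Let $Q'$ be $Q$ with $(1-2\varepsilon)r_ty_w$ added to row $w$.

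For each of these matrices, $Q'_w\notin\mathcal A_t$, since otherwise it would be open. Also $\|\hat P_t-Q'\|\le(1-\varepsilon)r_t$, so (6) gives $\Lambda_{0,t}(Q')\le(1-\varepsilon)\lambda_t$ for large $n$. By (12), each matrix has $\mathbb P_{Q'}$-probability at least $ct^{-k_0}e^{-(1-\varepsilon)\lambda_t}$. Validity bounds their total probability by $e^{-\lambda_t}$. Summing over $w$,
$$\#\{m_t\text{ closed}:\|\hat P_t-Q\|\le\varepsilon r_t\}\le Ct^{k_0}e^{-\varepsilon\lambda_t}. \tag{14}$$

*The adversary rarely meets them.* Fix $\eta\in(0,1/2)$. Let $t\ge(1+2\eta)n$ and $T=\lfloor\eta t\rfloor$, so that $t-T\ge n$. Condition on a history $h_{t-T}$ for which $Q=\hat P_{t-T}$ is within $CR_n$ of $P$, as it is on $G$. Let $\mathbb S$ be the law of the next $T$ modes under the fixed kernel $Q$.

Under $\mathbb S$, each $m_s(w,v)-m_s(w)Q_{wv}$ is a martingale with bounded increments that starts from zero at $s=t-T$. Azuma's inequality gives $\|\hat P_t-Q\|\le\varepsilon r_t$, except with probability $Ce^{-c\varepsilon^2\lambda_t}$.

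Any two consecutive steps produce a given transition with probability bounded below. Hence all entries of $m_t-m_{t-T}$ are at least $\gamma'T$ for a constant $\gamma'>0$, except with probability $Ce^{-cT}$. By (12), each such value of $m_t-m_{t-T}$ has probability at most $CT^{-k_0}$. Together with (14) and $\lambda_t=o(t)$, this gives for large $n$
$$\mathbb S[m_t\text{ closed}]\le Ce^{-c\varepsilon^2\lambda_t}+Ce^{-cT}+C\eta^{-k_0}e^{-\varepsilon\lambda_t}\le e^{-c'\varepsilon^2\lambda_t},$$
where $c'$ does not depend on $\eta$.

Under the adversary, all visit counts in this window are at least $\gamma t/2$. So $|q_s-\hat P_{s,w_s}|_1\le Cr_t$, the drift accumulated in the window is at most $Cr_t$, and the martingale part has second moment at most $C/t$. The chain rule gives, for the conditional laws on the window,
$$\mathrm{KL}(\mathbb Q\|\mathbb S)\le C\sum_{s=t-T}^{t-1}\mathbb E_{\mathbb Q}|q_s-Q_{w_s}|_1^2\le CTr_t^2\le C'\eta\lambda_t .$$
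The data-processing inequality $\mathbb Q[F]\ln(1/\mathbb S[F])\le\mathrm{KL}(\mathbb Q\|\mathbb S)+\ln2$ now yields
$$\mathbb Q[G,\ m_t\text{ closed}]\le C\eta/\varepsilon^2+o(1).$$

The times $t<(1+2\eta)n$ contribute at most $C\eta r_{2n}\le C\eta R_n$ to the sum in (13). Since $\eta$ is arbitrary, that sum is $o(R_n)$. Apply Lemma IV.1(ii) and (10), and let $\varepsilon\to0$. ∎

### D. Proof of Proposition IV.5

Let $\phi$ solve the Poisson equation $\ell(w)+P_w\phi=J(P)+\phi(w)$. Then $J(Q)-J(P)=\mu^Q(Q-P)\phi$, where $\mu^Q$ is the stationary distribution of $Q$. So $J$ is differentiable, with $g_w(y)=\mu_w\,y\phi$. Telescoping gives
$$\mathbb E_{\mathbb Q}\sum_{t=n}^{n+N-1}\ell(w_t)=NJ(P)+O(1)+\sum_{t=n}^{n+N-1}\mathbb E_{\mathbb Q}\frac{g_{w_t}(q_t-P_{w_t})}{\mu_{w_t}} .$$

On $G$, the proof of Theorem IV.3(i) and (9) give, for $w=w_t$,
$$g_w(q_t-P_w)\le\sigma_w(r_t+R_n-R_t)+o(r_n)+CM^*.$$
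The greedy adversary attains this bound up to errors of the same form. Slow variation gives, uniformly in $t\ge n$,
$$r_t+R_n-R_t=\big(2-\sqrt{n/t}+o(1)\big)r_n .$$
The term $M^*$ and the complement of $G$ contribute $o(r_n)$ per stage.

Since $m_t(w)=(1+o(1))\mu_wt$ on $G$, summation by parts shows that the margin per stage is $|\sigma|_1r_n$ times
$$\frac1\rho\int_1^{1+\rho}(2-s^{-1/2})\,ds=2-\frac2{1+\sqrt{1+\rho}},$$
up to $o(r_n)$. For $\rho=\infty$ the factor is $2$. ∎

### E. Proof of Theorem IV.6

Here $R_n\sim2r_n$, so the errors in (10) are $o(r_n)$.

*(i)* Choose $Y$ with $\|Y\|=1$ and $g(Y)=|\sigma|_2$. For $\varepsilon\in(0,1)$, let $Q=P+(1-\varepsilon)r_nY$. By (6), for $h\in H_n$ and large $n$,
$$\ln\frac{\mathbb P_P[h]}{\mathbb P_Q[h]}\le\Lambda_{0,n}(Q)\le(1-\varepsilon)\lambda_n .$$
Let $\mathbb S_h=\mathbb P_Q[\,\cdot\mid h]$. Validity implies, for $t\ge n$,
$$\sum_{h\in H_n}\mathbb P_P[h]\,\mathbb S_h[Q_{w_t}\notin\mathcal A_t]\le e^{(1-\varepsilon)\lambda_n}\beta_t\le e^{-\varepsilon\lambda_t}. \tag{15}$$

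Let $\tau$ be the first $t\ge n$ with $\|\hat P_t-Q\|>K_2r_t$. Under $\mathbb S_h$, each $m_t(w,v)-m_t(w)Q_{wv}$ is a martingale whose initial magnitude is at most $Cnr_n\le Ctr_t$. At time $t$, it differs from its initial value by more than $2tr_t$ with probability at most $2e^{-4\lambda_t}$. Also $m_t(w)\ge ct$, except with probability $Ce^{-ct}$. A union bound over $t\ge n$ gives $\mathbb S_h[\tau<\infty]=o(1)$ for a large constant $K_2$.

Let the adversary use $Q_{w_t}$ if $t<\tau$ and $Q_{w_t}\in\mathcal A_t$, and use $\hat P_{t,w_t}$ otherwise. It is allowed by anchoring, and it is tame. Let $\mathbb Q'$ follow the same rule before $\tau$ and use $Q$ from $\tau$ on. Then
$$\mathrm{KL}(\mathbb S_h\|\mathbb Q')\le C\sum_{t\ge n}r_t^2\,\mathbb S_h[Q_{w_t}\notin\mathcal A_t].$$
By (15), the $\mathbb P_P$-weighted sum of the right side over $H_n$ is at most $C\sum_{t\ge n}\lambda_te^{-\varepsilon\lambda_t}/t$. This tends to zero because $\lambda_t\ge\ln t$.

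The laws $\mathbb Q$ and $\mathbb Q'$ agree on $\{\tau=\infty\}$, so Pinsker's inequality gives $\mathbb Q[\tau=\infty]=1-o_P(1)$. On this event $\hat P_t\to Q$. On the rest of $G$, we have $\|\hat P_t-P\|\le Cr_n$ by (8). Therefore
$$\liminf_{t\to\infty}\mathbb E_{\mathbb Q}[g(\hat P_t-P);G]\ge\big((1-\varepsilon)|\sigma|_2-o_P(1)\big)r_n .$$
Apply Lemma IV.1(ii) and (10), and let $\varepsilon\to0$.

*(ii)* Fix $A>1$ and any adversary, and work on $G$. Suppose that (3) holds at some $t\in[n,An]$. By slow variation,
$$\Lambda_{0,s_n}(\hat P_t)\le\xi_t=(1+o(1))\lambda_n.$$
Since $s_n\sim n$ and $h_n\in H_n$, (6) gives $\|\hat P_t-P\|\le(1+o(1))r_n$. The same bound holds at $t+1$, because one step moves the estimate by $O(1/n)$.

Now take any $t\ge n$. Let $t'$ be one plus the last time in $[n,An]$ that precedes $t$ and at which (3) holds. If there is no such time, let $t'=n$. In both cases $\|\hat P_{t'}-P\|\le(1+o(1))r_n$.

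When (3) fails, the ambiguity set is $\{\hat P_{t,w_t}\}$ and the drift increment is zero. Between $t'$ and $t$, drift therefore accrues only after time $An$. By (8), it totals at most $CR_{\lceil An\rceil}\le C'A^{-1/2}r_n$ for large $n$. Hence
$$\|\hat P_t-P\|\le\big(1+C'A^{-1/2}+o(1)\big)r_n+2M^*.$$
Finally, $g(Y)\le|\sigma|_2\|Y\|$ and $\mathbb E_{\mathbb Q}M^*=o(r_n)$. Lemma IV.1(ii) and (10) give the upper bound on letting $A\to\infty$. The matching lower bound is part (i). ∎
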